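# Swapping Rewards and Policies in Doubly Nonparametric Bandits: Duality of Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In the doubly nonparametric bandit model of Bhatia, Guo and Steinhardt, value is a bilinear function of a policy and a reward. We ask what happens to the scaling law when these two arguments exchange roles. In *reward learning*, one evaluates chosen policies under an unknown reward and seeks the best policy. In *policy auditing*, one evaluates an unknown policy under chosen rewards and seeks the reward on which it scores best or, equivalently, worst. Let the rewards form an RKHS ball, let the policies form any compact convex symmetric set, and let the minimax risks from $n$ passive queries have exponents $\alpha_L$ and $\alpha_A$. We prove that
$$\frac{\alpha_L(1-\alpha_L)}{1-2\alpha_L^2}\;\le\;\alpha_A\;\le\;\max\Big\{\alpha_L,\frac1{6-8\alpha_L}\Big\},$$
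and that every pair in $[0,\frac12]^2$ satisfying these inequalities occurs. Thus either problem can be polynomially harder than the other. A power law for learning always gives one for auditing, while the converse is guaranteed exactly when $\alpha_A>\frac16$. The proof compares both problems with a width that interpolates between dimension and metric entropy.

## 1 Introduction

Reward learning fits a model of an unknown objective to noisy evaluations of chosen policies, and then optimizes the model. Bhatia et al. (2023) formalized this procedure by placing rewards and policies in two Hilbert spaces, linked by the evaluation $F(\pi,r)=\langle r,M\pi\rangle$. They bounded the excess risk of a passive plug-in method using the singular values of $M$.

This model has two nonparametric arguments and is linear in each, so either one can be the unknown. Suppose that a policy is available only as a black box, and that we may score it on rewards of our choice. Finding the reward on which it does worst is a model of auditing. When $M\pi$ is a difference of feature expectations, this reward is, up to sign, the witness function of Gretton et al. (2012). It is natural to ask:

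> Does the scaling law for learning a reward determine the scaling law for auditing a policy?

**Evidence for a duality.** The standard measures of complexity suggest that the two exponents should agree. The maps $M$ and $M^*$ have the same singular values. The two classes also have the same metric entropy exponent, by the duality theorems of Tomczak-Jaegermann (1987) and Artstein et al. (2004). When the policy set is a full Hilbert ball, the two problems are identical.

For general policy sets the exponents differ, but each constrains the other. Table 1 shows some instances of the exact relation.

| Learning exponent $\alpha_L$ | Possible auditing exponents $\alpha_A$ |
|---|---|
| $0$ | $[0,\ 1/6]$ |
| $1/8$ | $[7/62,\ 1/5]$ |
| $1/4$ | $[3/14,\ 1/4]$ |
| $1/3$ | $[2/7,\ 1/3]$ |
| $1/2$ | $\{1/2\}$ |

*Table 1. Every value in each interval occurs, and no other value does.*

**Relation to known bounds.** The two problems have been studied separately. Reward learning is a kernel bandit problem, with upper bounds in terms of information gain (Srinivas et al., 2010; Camilleri et al., 2021; Vakili et al., 2021). Ma and Scarlett (2026) give a lower bound of this form for cumulative regret with general kernels. In finite dimension with unconstrained rewards, Maiti et al. (2026) characterize the passive complexity by a Gaussian width, building on Katz-Samuels et al. (2020). Auditing is a form of noisy sensing with unit-norm measurements, studied for sparse vectors by Arias-Castro et al. (2013).

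The closest comparison between the two sides is noiseless. Deterministic recovery of a reward and of a policy are governed by Kolmogorov and Gelfand widths respectively. These can differ polynomially (Kashin, 1977), and general inequalities between widths limit the difference (see Krieg et al., 2024). Such results allow exact linear measurements, so they do not see the signal strength of a query. We know of no earlier comparison of the two noisy exponents.

**Our contributions.** We determine the set of attainable pairs $(\alpha_L,\alpha_A)$ (Theorems 2 and 3). The proof has three parts:

- a common upper bound for both problems, in terms of a mixed width;
- two inverse theorems, which bound this width from a scaling law for either problem;
- two families of policy sets that attain the resulting inequalities.

The upper bound also improves the information-gain guarantee for reward learning, by a polynomial factor on some policy sets.

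## 2 Framework: Learning and auditing

Let $\mathbb H$ be the reward space, a real separable Hilbert space with unit ball $B$. The reward class is $B$, which is the only constraint on rewards used in the analysis of Bhatia et al. (2023). A policy $\pi\in C_\pi$ matters only through $x=M\pi$, so we work with $X=MC_\pi$.

Throughout, $X\subseteq B$ is compact, convex, symmetric and different from $\{0\}$. Convexity and symmetry correspond to allowing mixtures of policies and signed comparisons between them. Every such set arises from a compact map $M$ and a subset $C_\pi$ of a unit ball (Appendix A). We write $h(r)=\max_{x\in X}\langle x,r\rangle$.

**Query access.** In both problems, a query returns the value $\langle x,r\rangle$ plus independent $\mathcal N(0,1)$ noise.

| | Unknown | Queries and output | Excess risk |
|---|---|---|---|
| Learning | $r^*\in B$ | in $X$ | $h(r^*)-\langle\hat x,r^*\rangle$ |
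| Auditing | $x^*\in X$ | in $B$ | $\lVert x^*\rVert-\langle x^*,\hat r\rangle$ |

Algorithms are passive: their queries may be random but do not depend on the responses.

**Problem statement.** Let $\mathsf L_n$ and $\mathsf A_n$ be the minimax expected excess risks with $n$ queries, and define
$$\alpha_L=\sup\{t\ge0:\mathsf L_n=O(n^{-t})\},\qquad \alpha_A=\sup\{t\ge0:\mathsf A_n=O(n^{-t})\}.$$
A two-point test shows that both lie in $[0,\frac12]$. We seek all possible pairs $(\alpha_L,\alpha_A)$.

**Mixed widths.** For $m,k\ge0$, define
$$\omega(m,k)=\inf\big\{\epsilon:\ X\subseteq E+S+\epsilon B,\ \ \dim E\le m,\ \ |S|\le e^k\big\},$$
where $E$ is a subspace and $S$ is a finite set. By symmetry of $X$, the number $\omega(m,0)$ is the Kolmogorov width. The number $\omega(0,k)$ is an entropy number. The definition resembles the nonlinear widths of Temlyakov (1998), but uses translates of a single subspace. Our bounds depend on
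$$\Omega(T)=\sup\{\omega(m,k):\ m,k\in\mathbb Z_{\ge0},\ (m+1)(k+1)\ge T\}.$$

The letter $c$ denotes a universal constant that may change between lines. The notation $\tilde O$ hides powers of logarithms and constants that depend on $X$ and on the exponents.

## 3 Algorithm: Plug-in estimation across scales

Estimating $e^k$ values that lie near an $m$-dimensional subspace costs about $mk/\epsilon^2$ queries. We use chaining to split a policy into pieces for which the product $mk$ is the same. Early pieces have high dimension and few possible values. Late pieces have low dimension and many possible values.

Fix $T=2^J$ with $J\ge1$, and fix $\epsilon>\Omega(T)$. For $j=0,\dots,J$, the definition of $\Omega$ gives a subspace $E_j$ and a map $x\mapsto x^{(j)}\in X$ such that
$$\dim E_j<2^{J-j},\qquad \log\big|\{x^{(j)}:x\in X\}\big|\le2^j-1,\qquad \operatorname{dist}(x-x^{(j)},E_j)\le2\epsilon. \tag{1}$$
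The factor two lets us choose the representatives inside $X$. We take $x^{(0)}=0$, and note that $E_J=\{0\}$.

> **Algorithm 1: Multiscale ridge plug-in**
>
> For $j=1,\dots,J$:
>
> 1. Set $Z_j=\{\frac12(x^{(j)}-x^{(j-1)}):x\in X\}\subseteq X$ and $V_0=2^j\,\mathrm{Id}$.
> 2. For $i=1,\dots,n$, choose $z_i\in Z_j$ maximizing $\langle z,V_{i-1}^{-1}z\rangle$, and set $V_i=V_{i-1}+z_i\otimes z_i$.
> 3. Query $z_1,\dots,z_n$, receive $y_1,\dots,y_n$, and set $\hat r_j=V_n^{-1}\sum_i y_iz_i$.
>
> **Output:** a maximizer of $\hat F(x)=\sum_{j=1}^J\langle x^{(j)}-x^{(j-1)},\hat r_j\rangle$.

Step 2 is the maximum-variance rule analyzed by Vakili et al. (2021). It does not use the responses.

The auditing algorithm uses the same decomposition. It splits $E_0+\dots+E_J$ into orthogonal blocks, measures the coordinates of each block, and rounds the result to a net.

**Theorem 1 (A common upper bound).** *For $T=2^J\ge2$ and $n\ge2T$,*
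$$\max\{\mathsf L_{Jn},\mathsf A_{Jn}\}\le cJ\left(\Omega(T)+\sqrt{\frac{T\log n}{n}}\right).$$
*Both algorithms use deterministic queries. The same bound holds for their estimation errors $\mathbb E\sup_{x\in X}|\hat F(x)-\langle x,r^*\rangle|$ and $\mathbb E\|\hat x-x^*\|$.*

**Corollary 1 (Power-law widths).** *Let $s>0$, and suppose that $\omega(m,k)=\tilde O\big(((m+1)(k+1))^{-s}\big)$ for $m\ge k$. Then $\min\{\alpha_L,\alpha_A\}\ge s/(1+2s)$.*

Both statements are proved in Appendix B.

## 4 Inverse theorems and duality of exponents

We now show that a scaling law for either problem forces the mixed widths to decay. Corollary 1 then transfers it to the other problem. The proofs for this section are in Appendix B.

### 4.1 Warm-up: ellipsoids

**Proposition 1 (Equal exponents).** *If $X$ is an ellipsoid with semi-axes $j^{-p}$, where $p>0$, then $\alpha_L=\alpha_A=p/(2+2p)$.*

This case is essentially classical; compare the lower bound for the sphere in Rusmevichientong and Tsitsiklis (2010). With $p=\beta/2$, it matches the exponent $\beta/(2\beta+4)$ that Bhatia et al. (2023) give for general policy sets. Their faster rate for the unit ball uses an inequality that divides by $\|M^*\hat r\|$, and it is not uniform over rewards.

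### 4.2 General policy sets

**Proposition 2 (Inverse theorem for learning).** *Suppose that $\mathsf L_n=O(n^{-t})$ with $0<t<\frac12$, and let $q=t/(1-2t)$. Then, for $m\ge1$ and $k\ge0$,*
$$\omega(m,k)=O\big(m^{-q}(k+1)^{-t}\log(k+2)\big).$$

The case $k=0$ is a two-point argument, in the spirit of lower bounds based on information gain. The decay in $k$ needs more work, because an algorithm that finds one good policy need not estimate the values of the others. We handle this by running the algorithm repeatedly on its own posterior mean.

**Proposition 3 (Inverse theorem for auditing).** *Suppose that $\mathsf A_n=O(n^{-t})$ with $0<t<\frac12$, and let $p=2t/(1-2t)$. Then $\omega(0,k)=\tilde O(k^{-p})$. If $t>\frac16$, then also*
$$\omega(m,k)=\tilde O\big(m^{1/2-p}(k+1)^{-1/2}\big).$$
*These conclusions hold even if the assumed rate is achieved by an adaptive auditor.*

The threshold $t=\frac16$ corresponds to $p=\frac12$. Beyond this point, the entropy bound forces $X$ to have finite Gaussian width.

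Define the continuous, strictly increasing functions
$$\phi(a)=\frac{a(1-a)}{1-2a^2},\qquad \psi(a)=\max\Big\{a,\frac1{6-8a}\Big\},\qquad 0\le a\le\tfrac12 .$$

**Theorem 2 (Duality of scaling laws).** *For every policy set $X$,*
$$\phi(\alpha_L)\le\alpha_A\le\psi(\alpha_L).$$

We have $\psi(a)=a$ exactly when $a\ge\frac14$. Hence, if either exponent is at least $\frac14$, learning has at least as good an exponent as auditing. If either exponent is $\frac12$, so is the other.

### 4.3 Comparison with information-gain bounds

Let $m_\epsilon$ and $k_\epsilon$ be the least integers with $\omega(m_\epsilon,0)\le\epsilon$ and $\omega(0,k_\epsilon)\le\epsilon$. A kernel design combined with a union bound over a net of $X$ requires $\tilde O(m_\epsilon k_\epsilon/\epsilon^2)$ queries (Camilleri et al., 2021; Vakili et al., 2021).

Since $\Omega(T)\le\epsilon$ whenever $T>m_\epsilon k_\epsilon$, Theorem 1 recovers this bound up to logarithms. It is polynomially better when the dimension and the entropy come from different parts of $X$. An example is the combination of $X_a^+$, for $0<a<\frac14$, with an ellipsoid of exponent $\psi(a)$, as constructed in Section 5.

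If the eigenvalues of $M^*M$ are $O(j^{-\beta})$, then $\omega(m,k)=O(m^{-\beta/2})$. Corollary 1 therefore gives the exponent $\beta/(2\beta+4)$ of Bhatia et al. (2023), without their assumption that the policy set contains the eigendirections.

## 5 Policy sets on the boundary

Write $q=a/(1-2a)$. In each construction, different levels occupy orthogonal subspaces of $\mathbb H$. The proofs are in Appendix C.

**Policies that amplify the signal.** Let $0<a<\frac12$. For each $m=2^l$, take in $\mathbb R^m$ the vectors $\pm m^{-q}e_i$ and the Euclidean ball of radius $m^{-q-a}$. Let $X_a^-$ be the closed convex hull of all these sets.

The learner can probe the reward with the long vectors and use the answers to optimize over the small ball. The auditor gains nothing from the long vectors when the unknown policy lies in the ball.

**Policies that carry signatures.** Let $0\le a<\frac14$. For $l\ge1$, set $d=2^l$ and $\epsilon_l=2^{-ql-\sqrt l}$. Choose matrices $A_j\in\mathbb R^{2^j\times d}$, for $0\le j\le l$, with unit columns, with $A_l=\mathrm{Id}$, and with
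$$\big|\|A_jz\|-\|z\|\big|\le c\sqrt{l/2^j}\,\|z\|_1\qquad\text{for all }z\in\mathbb R^d. \tag{2}$$
Such matrices exist by Fact 3 in Appendix A. Define
$$U_lz=\epsilon_l(l+1)^{-1/2}(A_0z,\dots,A_lz).$$
Let $X_a^+$ be the closed convex hull of the sets $\{U_lz:\|z\|_1\le1\}$.

Each policy contains short sketches of itself, which the auditor can decode by compressed sensing. A reward may ignore the sketches, and then the learner faces a bandit with $d$ arms.

**Theorem 3 (Sharpness).** *The set $X_a^-$ has $(\alpha_L,\alpha_A)=(a,\phi(a))$, and $X_a^+$ has $(\alpha_L,\alpha_A)=(a,\psi(a))$. Moreover, every $(a,b)\in[0,\frac12]^2$ with $\phi(a)\le b\le\psi(a)$ is the pair of exponents of some policy set.*

The interior pairs are obtained by combining these sets with ellipsoids. The set $X_0^+$ can be audited at rate $\tilde O(n^{-1/6})$, yet reward learning on it has no polynomial rate.

## 6 Discussion

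Theorems 2 and 3 give the exact relation between the two passive scaling laws for an RKHS reward ball. The results concern exponents and query complexity. We have not optimized logarithmic factors or running times.

Two extensions remain open. The first is the region of exponents for adaptive algorithms. The inequality $\alpha_A\le\psi(\alpha_L)$ continues to hold there, but our proof of Proposition 2 uses passivity. The second is the region obtained when the reward class is also an arbitrary convex set.

## A Technical details for the framework

### A.1 Realizing a compact policy set

By compactness, an orthonormal basis of $\mathbb H$ can be split into finite blocks $l=0,1,\dots$ so that every $x\in X$ has norm at most $4^{-l}$ on block $l$. Let $M$ multiply block $l$ by $2^{1-l}$. Then $M$ is compact and $\|M^{-1}x\|^2\le\sum_l4^{-l-1}<1$. We may therefore take $C_\pi=M^{-1}X$.

### A.2 Results from Gaussian geometry

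Let $w(Y)=\mathbb E\sup_{y\in Y}\langle g,y\rangle$ be the Gaussian width of $Y$, where $g$ is the isonormal process.

**Fact 1 (Sudakov).** If $K$ points of $Y$ have pairwise distances at least $\delta$, then $\delta\sqrt{\log K}\le c\,w(Y)$. Consequently, a symmetric set $Y$ can be covered by at most $e^k$ balls of radius $c\,w(Y)/\sqrt{k+1}$, for every $k\ge0$.

**Fact 2 (Milman–Pisier; see Pisier, 1989, Chapter 9, and Li and Linde, 1999, Lemma 2.1).** Let $e_k(X)$ be the least radius of $2^{k-1}$ balls that cover $X$. There are universal constants $c,c'>0$ such that, for all $m\ge1$,
$$\inf_{\operatorname{rank}P\le m}w\big((\mathrm{Id}-P)X\big)\le c\sum_{k\ge c'm}\frac{1+\log k}{\sqrt k}\,e_k(X),$$
where $P$ ranges over orthogonal projections.

**Fact 3 (Liaw et al., 2017).** If $A\in\mathbb R^{m\times d}$ has independent entries uniform on $\{\pm m^{-1/2}\}$, then
$$\mathbb E\sup_{\|z\|_1\le1}\big|\|Az\|-\|z\|\big|\le c\sqrt{\log(2d)/m}.$$

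## B Proofs of the main results

### B.1 Proof of Theorem 1

In each problem, the excess risk of the plug-in decision is at most twice the estimation error. It suffices to bound that error and then let $\epsilon\downarrow\Omega(T)$.

**Learning.** Fix $j$ and put $\lambda=2^j$. By (1), we have $\log(2|Z_j|)\le2\lambda$. Also, $Z_j$ lies within distance $2\epsilon$ of $E=E_{j-1}+E_j$, and $\dim E\le3T/\lambda$.

Write $\|z\|_{V^{-1}}^2=\langle z,V^{-1}z\rangle$. The greedy rule and the inequality $u\le2\log(1+u)$ on $[0,1]$ give
$$n\max_{z\in Z_j}\|z\|_{V_n^{-1}}^2\le\sum_{i=1}^n\|z_i\|_{V_{i-1}^{-1}}^2\le2\log\det(V_n/\lambda).$$
The determinant is at most the product of the determinants of the diagonal blocks on $E$ and $E^\perp$. Hence
$$\log\det(V_n/\lambda)\le\frac{3T}{\lambda}\log(1+n)+\frac{4n\epsilon^2}{\lambda}.$$
It follows that, for every $z\in Z_j$,
$$\lambda\|z\|_{V_n^{-1}}^2\le\Delta^2:=\frac{6T\log(1+n)}n+8\epsilon^2 .$$

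The error $\langle z,\hat r_j-r^*\rangle$ is Gaussian. Its mean is $-\lambda\langle z,V_n^{-1}r^*\rangle$, which is at most $\sqrt\lambda\|z\|_{V_n^{-1}}\le\Delta$ in absolute value. Its variance is at most $\|z\|^2_{V_n^{-1}}\le\Delta^2/\lambda$. The Gaussian maximal inequality gives
$$\mathbb E\max_{z\in Z_j}|\langle z,\hat r_j-r^*\rangle|\le3\Delta.$$
The increments in $\hat F(x)$ sum to $x^{(J)}$, and $\|x-x^{(J)}\|\le2\epsilon$. The expected uniform error is therefore at most $6J\Delta+2\epsilon$.

**Auditing.** Put $G_j=E_j+\dots+E_J$. For $1\le j\le J$, let $P_j$ be the projection onto $G_{j-1}\ominus G_j$. Its rank is at most $4T/2^j\le n$. Since $P_jE_j=\{0\}$, the set $S_j=\{P_jx^{(j)}:x\in X\}$ is a $2\epsilon$-net of $P_jX$.

If $P_j\ne0$, query each vector of an orthonormal basis of its range $\lfloor n/\operatorname{rank}P_j\rfloor$ times. Averaging gives $u+\tau g$, where $u=P_jx^*$, the vector $g$ is standard Gaussian, and $\tau^2\le8T/(2^jn)$.

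Let $\hat u_j$ and $u_0$ be the points of $S_j$ nearest to $u+\tau g$ and to $u$ respectively. Then
$$\|\hat u_j-u_0\|^2\le2\langle u-u_0+\tau g,\ \hat u_j-u_0\rangle .$$
Dividing by $\|\hat u_j-u_0\|$ and taking the maximum over the possible directions gives
$$\mathbb E\|\hat u_j-u\|\le6\epsilon+2\tau\sqrt{2\log|S_j|}\le6\epsilon+8\sqrt{T/n}.$$
The component of $x^*$ orthogonal to $G_0$ has norm at most $2\epsilon$. Thus $\hat x=\sum_j\hat u_j$ satisfies the claimed bound. ∎

### B.2 Proof of Corollary 1

The unit ball of a $j$-dimensional space can be covered by $(3/\delta)^j$ balls of radius $\delta\le1$. Hence
$$\omega\big(0,\ j+j\log(3/\delta)\big)\le\omega(j,j)+\delta .$$
Taking $\delta=k^{-2s}$ and $j=\lfloor k/(1+\log(3/\delta))\rfloor$ gives $\omega(0,k)=\tilde O(k^{-2s})$.

If $k>m$ and $(m+1)(k+1)\ge T$, then $k+1\ge\sqrt T$, so $\omega(m,k)\le\omega(0,k)=\tilde O(T^{-s})$. The hypothesis covers the case $m\ge k$. Therefore $\Omega(T)=\tilde O(T^{-s})$. Now apply Theorem 1 with $T\asymp n^{1/(1+2s)}$. ∎

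### B.3 Proof of Proposition 2

Fix a passive algorithm with $n$ queries $x_1,\dots,x_n$ and worst-case risk at most $\varepsilon$. Let
$$\Sigma=\frac1n\,\mathbb E\sum_{i=1}^n x_i\otimes x_i,$$
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\mathcal D$ be the transcript, including the algorithm's random seed, and let $\mathbb P_r$ be its law under reward $r$. Passivity gives
$$\mathrm{KL}(\mathbb P_r\|\mathbb P_{r'})=\tfrac n2\langle r-r',\Sigma(r-r')\rangle.$$

**Step 1: Kolmogorov widths.** Suppose that $\|r\|\le1$ and $n\langle r,\Sigma r\rangle\le\frac14$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_r,\mathbb P_{-r})\le\frac12$. The risk under $r$ is at least $h(r)$ when $\langle\hat x,r\rangle\le0$, and the risk under $-r$ is at least $h(r)$ otherwise. Thus $2\varepsilon\ge h(r)/2$. By homogeneity,
$$h(r)^2\le64\varepsilon^2\langle r,(\mathrm{Id}+n\Sigma)r\rangle\qquad\text{for all }r\in\mathbb H. \tag{3}$$

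Taking $r=(\mathrm{Id}+n\Sigma)^{-1}x$ shows that $\langle x,(\mathrm{Id}+n\Sigma)^{-1}x\rangle\le64\varepsilon^2$ for every $x\in X$. Averaging over the queries gives
$$\sum_i\frac{\lambda_i}{1+n\lambda_i}\le64\varepsilon^2.$$
So at most $128n\varepsilon^2$ eigenvalues exceed $1/n$. Every $x\in X$ is within $\sqrt{128}\,\varepsilon$ of the span of their eigenvectors.

For every $n$, the hypothesis allows $\varepsilon$ to be a fixed multiple of $n^{-t}$. We conclude that $\omega(m,0)=O(m^{-q})$. The second moment of any distribution on $X$ satisfies $\sum_{i>j}\lambda_i\le\omega(j,0)^2$. Taking $j=\lfloor m/2\rfloor$ gives
$$\lambda_{m+1}\le C_0\,m^{-1-2q}, \tag{4}$$
where $C_0$ depends on neither $n$ nor the algorithm.

**Step 2: Sub-Gaussian priors have small value.** Let $Q$ be the projection orthogonal to the top $m$ eigenvectors of $\Sigma$. Suppose that $\kappa\ge\max\{1,n\lambda_{m+1}\}$. Call a random vector $r$ *admissible* if $r\in QB$ and
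$$\mathbb E\,e^{\langle u,r\rangle}\le e^{\|u\|^2/(4\kappa)}\qquad\text{for all }u\in\mathbb H.$$
We claim that every admissible $r$ satisfies
$$\mathbb E\,h(r)\le W:=(13+\log_2\kappa)\,\varepsilon. \tag{5}$$

Run the algorithm on $r$ and put $\bar r=\mathbb E[r\mid\mathcal D]$. By Jensen's inequality, $\bar r$ is admissible. The risk guarant gives
$$\mathbb E\,h(r)\le\varepsilon+\mathbb E\langle\hat x,r\rangle=\varepsilon+\mathbb E\langle\hat x,\bar r\rangle\le\varepsilon+\mathbb E\,h(\bar r).$$

Apply the Donsker–Varadhan inequality to the posterior and the prior, with the test function $\langle2\kappa\bar r,\cdot\rangle$. It shows that their divergence is at least $\kappa\|\bar r\|^2$. Therefore
$$\kappa\,\mathbb E\|\bar r\|^2\le I(r;\mathcal D)\le\mathbb E\,\mathrm{KL}(\mathbb P_r\|\mathbb P_0)\le\frac\kappa2\,\mathbb E\|r\|^2 .$$

Thus replacing the prior by the law of $\bar r$ at least halves the second moment, and lowers the expected value of $h$ by at most $\varepsilon$. After $\lceil\log_2\kappa\rceil$ replacements, we obtain an admissible $r'$ with $\mathbb E\|r'\|^2\le1/\kappa$. By (3),
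$$\mathbb E\,h(r')\le8\varepsilon\sqrt{(1+\kappa)/\kappa}\le12\varepsilon.$$
This proves (5).

**Step 3: From priors to coverings.** We use a minimax argument of the kind applied to linear estimation by Donoho (1994) and Juditsky and Nemirovski (2020).

Let $y_1,\dots,y_K\in QX$ have pairwise distances greater than $4W$. Let $V$ be their span, let $g$ be standard Gaussian in $V$, and put $\sigma=(2\kappa)^{-1/2}$. For $z\in V^K$, define
$$\Psi(z)=\mathbb E\max_{i\le K}\big\{\|y_i-z_i\|+\sigma\langle g,z_i\rangle\big\}.$$
Equivalently,
$$\Psi(z)=\max_{\theta,u}\ \sum_{i=1}^K\Big(\langle u_i,y_i-z_i\rangle+\sigma\,\mathbb E\big[\theta_i(g)\langle g,z_i\rangle\big]\Big).$$
Here $\theta$ ranges over measurable maps from $V$ to the probability simplex, and $u_i\in V$ satisfies $\|u_i\|\le\mathbb E\theta_i(g)$.

The pairs $(\theta,u)$ form a convex, weakly compact subset of $L_2\times V^K$. The objective is continuous and affine in $z$, and also in $(\theta,u)$. Sion's minimax theorem therefore lets us exchange $\inf_z$ and $\max_{\theta,u}$.

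After the exchange, the infimum is $-\infty$ unless $u_i=\sigma\mathbb E[\theta_i(g)g]$ for every $i$. In that case, draw an index $\mathsf i$ with conditional law $\theta(g)$, and set $r=\sigma\mathbb E[g\mid\mathsf i]$. The constraint on $u$ gives $\|r\|\le1$, so $r$ is admissible by Jensen's inequality. The objective equals $\mathbb E\langle r,y_{\mathsf i}\rangle$, which is at most $\mathbb E\,h(r)$ because $r=Qr$. By (5), we obtain $\inf_z\Psi(z)\le W$.

Choose $z$ with $\Psi(z)\le\frac32W$. Then $\|y_i-z_i\|\le\frac32W$ for every $i$, so the points $z_i$ are $W$-separated. Also $\sigma\,\mathbb E\max_i\langle g,z_i\rangle\le\frac32W$. Fact 1 gives $\log K\le c_1\kappa$ for a universal $c_1$. A maximal separated set is a net, so
$$\omega(m,c_1\kappa)\le4W.$$

**Setting the parameters.** For bounded $k$, the proposition follows from Step 1. For $k\ge c_1\max\{1,C_0\}$, take
$$\kappa=k/c_1,\qquad n=\lfloor\kappa m^{1+2q}/C_0\rfloor.$$
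By (4), $n\lambda_{m+1}\le\kappa$. Since $t(1+2q)=q$, we may take $\varepsilon=O(k^{-t}m^{-q})$. Step 3 now gives the claim. ∎

### B.4 Proof of Proposition 3

Fix an auditor, possibly adaptive, with $n$ queries and risk at most $\varepsilon\le\frac12$. Put $\rho_0=2^{10}\varepsilon$ and
$$U=\{u:\|u\|=1,\ \rho_0u\in X\}.$$

**Step 1: Counting directions.** Let $u_1,\dots,u_K$ be a maximal subset of $U$ with pairwise distances greater than $\frac18$. If $K\ge1$, draw an index $\mathsf i$ uniformly and let $x^*=\rho_0u_{\mathsf i}$.

For $\hat r\in B$ and a unit vector $u$, we have $\|u-\hat r\|^2\le2(1-\langle u,\hat r\rangle)$. Hence $\mathbb E\|u_{\mathsf i}-\hat r\|^2\le2^{-9}$. By Markov's inequality, the point nearest to $\hat r$ identifies $\mathsf i$ with probability at least $\frac12$. Fano's inequality gives
$$I(x^*;\mathcal D)\ge\tfrac12\log K-\log2.$$

For an upper bound we use a posterior-variance argument, as in Hamidi and Bayati (2023). Let $\bar x_i$ be the posterior mean after $i$ responses. Let $v_i\le1$ be the posterior variance of $\langle x^*,r_i\rangle$ just before the response $y_i$ to query $r_i$. The conditional covariance of $\langle\bar x_i,r_i\rangle$ and $y_i$ equals $v_i$. By Cauchy–Schwarz,
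$$v_i^2\le(1+v_i)\,\mathbb E_{i-1}\|\bar x_i-\bar x_{i-1}\|^2.$$
Summing the martingale increments gives $\sum_i\mathbb Ev_i^2\le2\rho_0^2$. The Gaussian channel bound then yields
$$I(x^*;\mathcal D)\le\tfrac12\sum_{i=1}^n\mathbb Ev_i\le\sqrt n\,\rho_0.$$
Thus $\log(8K+1)\le c(1+\sqrt n\,\varepsilon)$. This also holds when $K=0$.

**Step 2: Covering $X$.** Let $\rho\ge4\rho_0$. If $x\in X\cap\rho B$ has norm greater than $\rho/4$, then $x/\|x\|\in U$. Approximate its direction by some $u_i$, and its norm by a multiple of $\rho/8$. This covers $X\cap\rho B$ by $8K+1$ balls of radius $\rho/4$.

By convexity and symmetry, the intersection of $X$ with any ball of radius $\rho$ lies in a translate of $2(X\cap\rho B)$. It can therefore be covered by $8K+1$ balls of radius $\rho/2$. Starting from $\rho=1$ and halving repeatedly gives
$$\omega\big(0,\ c(1+\sqrt n\,\varepsilon)\log(1/\varepsilon)\big)\le2^{12}\varepsilon .$$
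Taking $\varepsilon$ to be a fixed multiple of $n^{-t}$ proves $\omega(0,k)=\tilde O(k^{-p})$.

**Step 3: Removing a subspace.** If $t>\frac16$, then $p>\frac12$. Fact 2 gives a projection $P$ of rank at most $m$ with $w((\mathrm{Id}-P)X)=\tilde O(m^{1/2-p})$. Applying Fact 1 to $(\mathrm{Id}-P)X$ completes the proof. ∎

### B.5 Proof of Theorem 2

**Lower bound.** There is nothing to prove if $\alpha_L=0$. Otherwise fix $0<t<\alpha_L$ and put $q=t/(1-2t)\ge t$. For $1\le k\le m$,
$$m^{-q}k^{-t}\le(mk)^{-s},\qquad s=\frac{q+t}2=\frac{t(1-t)}{1-2t}.$$
Proposition 2 and Corollary 1 give $\alpha_A\ge s/(1+2s)=\phi(t)$. Let $t\uparrow\alpha_L$.

**Upper bound.** There is nothing to prove if $\alpha_A\le\frac16$. Otherwise fix $\frac16<t<\alpha_A$ and put $p=2t/(1-2t)$. For $1\le k\le m$,
$$m^{1/2-p}k^{-1/2}\le(mk)^{-s},\qquad s=\min\{p/2,\ p-1/2\}.$$
Indeed, the ratio of the left side to the right side is $(k/m)^{(p-1)/2}$ when $p\ge1$, and $k^{p-1}$ when $p\le1$. Proposition 3 and Corollary 1 give
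$$\alpha_L\ge\frac s{1+2s}=\min\Big\{t,\ \frac34-\frac1{8t}\Big\}.$$
This is equivalent to $t\le\psi(\alpha_L)$. Let $t\uparrow\alpha_A$. ∎

### B.6 Proof of Proposition 1

Write $X=MB$ with $M$ diagonal. Both problems then have unknown, queries and output in $B$, with the symmetric value $\langle Mu,r\rangle$. They are the same problem, so $\alpha_L=\alpha_A$. Since $\omega(m,k)\le(m+1)^{-p}$, Corollary 1 applies with $s=p/2$ and gives the lower bound.

For the upper bound, suppose that a policy set contains an $m$-dimensional ball of radius $m^{-p}$ for infinitely many $m$. Comparing volumes gives $\omega(0,m)\ge m^{-p}/e$ for those $m$. Proposition 3 then implies
$$\alpha_A\le\frac p{2+2p}. \tag{6}$$
The ellipsoid contains such balls. ∎

The same arguments show that a segment has exponents $(\frac12,\frac12)$, and that the ellipsoid with semi-axes $1/\log(j+2)$ has exponents $(0,0)$.

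## C Proof of Theorem 3

Both constructions are compact subsets of $B$, because their levels are finite-dimensional and have radii at most one that tend to zero.

### C.1 The set $X_a^-$

**Learning.** Put $\delta=n^{-a}$. At each level with $m^{-q}\ge\delta$, that is $m\le n^{1-2a}$, query each vector $m^{-q}e_i$ exactly $\lfloor n/m\rfloor$ times. This uses $O(n\log n)$ queries in total. It estimates the coordinates of $r^*$ at that level with independent Gaussian errors of variance at most $2m^{1+2q}/n$.

On the vectors $\pm m^{-q}e_i$, the expected maximal error in value is at most
$$c\sqrt{m\log(2m)/n}=\tilde O(\delta).$$
On the ball at that level, it is at most $\sqrt2\,m^{1-a}/\sqrt n$. We use the estimate on the ball only when its radius $m^{-q-a}$ is at least $\delta$. Since $q+a=2a(1-a)/(1-2a)$, this condition says that $m^{1-a}\le n^{1/2-a}$. The error is then at most $\sqrt2\,\delta$.

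Every other generating point has norm below $\delta$, and we assign it the value zero. The resulting estimates have expected uniform error $\tilde O(\delta)$ on a set whose closed convex hull is $X_a^-$. Maximizing them over that set gives $\alpha_L\ge a$.

**Auditing.** Applying (6) with $p=q+a$ gives $\alpha_A\le\phi(a)$. By Theorem 2,
$$\phi(a)\le\phi(\alpha_L)\le\alpha_A\le\phi(a).$$
Since $\phi$ is strictly increasing, $(\alpha_L,\alpha_A)=(a,\phi(a))$.

### C.2 The set $X_a^+$

**Auditing.** Put $t=\psi(a)=1/(6-8a)$, so that $(\frac12-t)(q+\frac12)=t$. For large $n$, let $\delta=n^{-t}$ and choose $m=2^j$ in $[n^{1/2-t},2n^{1/2-t})$.

The component of $x^*$ in the levels with $\epsilon_l<\delta$ has norm at most $\delta$, and we estimate it by zero. Every remaining level has $l\le\log_2^2(1/\delta)$.

At such a level, the component of $x^*$ is $U_lz$ for some $\|z\|_1\le1$. The blocks $0,\dots,\min\{j,l\}$ have fewer than $2m$ coordinates in total. Query each of them $\lfloor n/(2m)\rfloor$ times. The averaged noise has expected norm at most $cm/\sqrt n\le c\delta$.

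Choose $\hat z$ in the unit $\ell_1$ ball by least squares on these coordinates. Let $\xi$ be the norm of the measured part of $U_l(z-\hat z)$. It is at most twice the norm of the noise, so $\mathbb E\xi\le c\delta$.

If $l\le j$, then $\xi$ is the whole error at this level. If $l>j$, apply (2) to compare each unmeasured block with block $j$. This gives
$$\|U_l(z-\hat z)\|\le\sqrt{l+1}\,\big(\xi+c\,\epsilon_l/\sqrt m\big).$$
Here $\epsilon_l/\sqrt m\le m^{-q-1/2}\le\delta$. Summing over levels, we estimate $x^*$ with expected error $\tilde O(\delta)$ from $\tilde O(n)$ queries. Hence $\alpha_A\ge\psi(a)$.

**Learning.** The projection of $X_a^+$ onto the last block of level $l$ contains the vectors $\epsilon_l(l+1)^{-1/2}e_i$ for $i\le d$. The average squared distance of $e_1,\dots,e_d$ from a subspace of dimension at most $d/2$ is at least $\frac12$. Therefore
$$\omega(d/2,0)\ge\frac{\epsilon_l}{\sqrt{2(l+1)}}=d^{-q-o(1)}.$$
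Proposition 2 gives $\alpha_L\le a$. By Theorem 2,
$$\psi(a)\le\alpha_A\le\psi(\alpha_L)\le\psi(a),$$
and so $(\alpha_L,\alpha_A)=(a,\psi(a))$.

### C.3 Filling the region

Let $X_1$ and $X_2$ be two of the sets above, or ellipsoids from Appendix B.6, placed in orthogonal subspaces. Put $X=\operatorname{conv}(X_1\cup X_2)$. We claim that each exponent of $X$ is the minimum of the corresponding exponents of $X_1$ and $X_2$.

It is at most this minimum. If the unknown is restricted to one subspace, then projecting the queries and the output turns an algorithm for $X$ into one for that summand.

It is also at least this minimum. On each summand, the exponent is attained by an estimation procedure, given by Theorem 1 or by Appendices C.1 and C.2. For learning, run both procedures and select a point with the largest estimated value. For auditing, estimate the two components of $x^*$ and add them. This proves the claim.

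Now let $\phi(a)\le b\le\psi(a)$.

- If $b=a$, use an ellipsoid with exponents $(a,a)$.
- If $b>a$, then $a<\frac14$. Combine $X_a^+$, which has exponents $(a,\psi(a))$, with an ellipsoid with exponents $(b,b)$.
- If $b<a$, let $a'=\phi^{-1}(b)\in[a,\frac12)$. Combine $X_{a'}^-$, which has exponents $(a',b)$, with an ellipsoid with exponents $(a,a)$.

In each case, the resulting set has $(\alpha_L,\alpha_A)=(a,b)$. ∎
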